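# Independent Failures Have Noise Exponent Eight in High-Dimensional Degree-Four Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to recover the graph of a discrete pairwise Markov network when each entry is kept with a known probability $\rho$ and is otherwise resampled uniformly. Pairwise marginals determine the model, and each can be estimated from order $\rho^{-4}$ samples. This suggests that four is the right exponent, but in high dimension it is not. Fix any alphabet, a sufficiently large constant width and a sufficiently small constant minimum edge weight. We prove that, as $\rho\to0$, every estimator needs more than $\rho^{-8+\delta}$ samples on networks of maximum degree four with $n\ge\rho^{-100/\delta}$ nodes. The bound uses no computational assumption. A polynomial-time estimator succeeds on degree-four networks with $O(\rho^{-8}\ln n)$ samples, so the exponent eight is exact. Exponent four suffices when $n$ is fixed or the weights come from a fixed finite set, and the exponent is two when whole samples are replaced by uniform ones. The proof hides one edge behind many small, secret-shared perturbations of other edges.

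## 1 INTRODUCTION

The graph of a pairwise Markov network of bounded width can be recovered from a number of clean samples that is logarithmic in the number of nodes (Klivans and Meka, 2017; Wu et al., 2019). Recorded data are often corrupted, which raises the question of how much this guarantee must deteriorate.

Li et al. (2022) proposed distributionally robust estimators for general alphabets and tested them under two kinds of contamination. In Huber's model with uniform outliers, entire samples are replaced. In the independent failure model, individual entries are replaced. They observed that the second is more damaging at comparable noise rates. Their sample complexity bounds concern clean data, and they raised the possibility that non-binary estimators designed for a specific contamination model could do better. We ask how well any estimator can do in these two models.

Let $\rho$ be the probability that a sample, or an entry, is kept. Huber contamination multiplies a centered pairwise moment by $\rho$, and independent failures multiply it by $\rho^2$. Since these moments determine the model, the natural guesses for the sample complexity are $\rho^{-2}$ and $\rho^{-4}$.

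The first guess is correct. The second is correct in fixed dimension but wrong in high dimension, where many tiny changes to distant edge weights can jointly imitate one strong edge. On networks of maximum degree four, a class that includes grids, we determine the true exponent.

**Contribution.** All results take the noise level as known and the alphabet size, degree, width and minimum edge weight as constants. The lower bounds need the width to be large enough and the minimum edge weight small enough. (1) For every degree bound $d\ge4$, we prove an unconditional lower bound of $\rho^{-8+\delta}$ for small $\rho$ and $n\ge\rho^{-100/\delta}$. (2) We give a polynomial-time estimator for general alphabets that uses $O(\rho^{-2\lceil d/2\rceil-4}\ln n)$ samples, which matches the exponent for $d=4$. (3) We show that exponent four suffices in fixed dimension or with finitely many weight values, and that uniform Huber contamination costs $\Theta(\rho^{-2}\ln n)$.

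### 1.1 Related Work

The closest work is Goel et al. (2019), who learn Ising models from flipped or missing entries. If entries are observed with probability $p$, their bound is exponential in $\lambda/p$, where $\lambda$ is the width. They list improving the dependence on the failure rate as an open problem. Hamilton et al. (2017) treat random erasures, and Nikolakakis et al. (2019) obtain the scaling $\rho^{-4}$ for binary trees. Jayakumar et al. (2026) learn Ising models with minimum edge weight $\eta$ from moments of order $O(\lambda+\ln(1/\eta))$, which yields a noise exponent of that order. We know of no earlier minimax lower bound with exponent above four.

Learning from pairwise moments is computationally hard (Bresler et al., 2014; Montanari, 2015), whereas our obstruction is statistical. In fixed-dimensional multi-reference alignment, the high-noise exponent is twice the order of the moments that identify the signal (Bandeira et al., 2020). Our example shows that this rule fails for high-dimensional Markov networks.

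We use several existing ideas. Testing two mixtures against each other is classical in functional estimation (Lepski et al., 1999). The masks in our construction come from private circuits (Ishai et al., 2003), whose connection to noisy observation is due to Duc et al. (2014). The comparison with erasures is from Polyanskiy and Wu (2017), and representing a spin by the phase of a gadget follows Sly (2010). Our estimator combines a variant of interaction screening (Vuffray et al., 2016) with unbiased noise correction as in Goel et al. (2019). Theorem 3 and Proposition 2 adapt arguments of the kind used by Santhanam and Wainwright (2012).

## 2 PRELIMINARIES

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $y^A=\prod_{i\in A}y_i$. Total variation distance, relative entropy and mutual information are denoted by TV, KL and $I$. An *Ising model* is a law on $\{\pm1\}^N$ proportional to $\exp(\sum_{i<j}J_{ij}y_iy_j)$, with no external field. An edge with coupling $J$ contributes a factor proportional to $1+y_iy_j\tanh J$. Positive constants $C,c$ may change between occurrences. They may depend on $k,d,\lambda,\eta,\delta$, but not on the dimension, sample size or noise level.

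### 2.2 Pairwise Markov Networks over General Alphabet

**Definition 1.** *The class $\mathcal M(n,k,d,\lambda,\eta)$ consists of the laws on $[k]^n$ of the form*
$$\mathbb P[Z=z]\propto\exp\Big(\sum_{i<j}W^{(ij)}_{z_iz_j}+\sum_i\theta^{(i)}_{z_i}\Big),$$
*where $W^{(ji)}=W^{(ij)\intercal}$ has centered rows and columns and the following hold.*

- *The graph with edges $\{i,j\}$ such that $W^{(ij)}\ne0$ has maximum degree at most $d$.*
- *The width $\max_{i,a}\big(\sum_{j\ne i}\max_b|W^{(ij)}_{ab}|+|\theta^{(i)}_a|\big)$ is at most $\lambda$.*
- *Every edge satisfies $\max_{a,b}|W^{(ij)}_{ab}|\ge\eta$.*

Apart from the degree bound, these are the assumptions of Li et al. (2022), so our lower bounds also apply to their class. The width bound implies that every conditional probability of a single variable is at least $e^{-2\lambda}/k$.

### 2.3 Contamination Models

**Definition 2.** *Each of $m$ i.i.d. samples is corrupted independently in one of the following ways.*

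- ***Independent failures.*** *Each entry is independently kept with probability $\rho$ and otherwise redrawn uniformly from $[k]$.*
- ***Uniform Huber contamination.*** *The sample is kept with probability $\rho$ and otherwise redrawn uniformly from $[k]^n$.*
- ***Erasures.*** *Each entry is independently revealed with probability $p$ and otherwise marked as missing.*

*We write $m_{\rm ind}$, $m_{\rm Hub}$ and $m_{\rm era}$ for the least $m$ at which some estimator recovers the graph of every model in the class with probability at least $2/3$. The estimator knows the class and the noise level.*

Replacing each entry by a uniformly chosen *different* value with probability $\zeta$ corresponds to $\rho=1-k\zeta/(k-1)$. Erasures serve as an intermediate model, through the following instance of the comparison of Polyanskiy and Wu (2017).

**Lemma 1.** *Let $p=2k\rho^2\le1$, and let a random variable $H$ and an array with entries in $[k]$ have any joint law. The array after independent failures at level $\rho$ has no more mutual information with $H$ than the array after erasures at level $p$.*

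## 3 NETWORKS THAT HIDE AN EDGE

We construct two priors on Ising models. One specified edge is present under the first prior and absent under the second, yet $p^{-4+\delta}$ erased samples cannot distinguish them. All proofs are in the supplementary material.

### 3.1 Replacing an Edge by a Tilt

The *core* consists of eight spins $x_1,x_2,s_1,\dots,s_6$. Let
$$B(x,s)=2^{-8}\prod_{i=1}^3\Big(1+\frac{x_1s_i}2\Big)\prod_{i=4}^6\Big(1+\frac{x_2s_i}2\Big),$$
so that each $x$-spin has three noisy copies. Set $\tau=1/50$ and
$$D(s_1,s_2,s_3)=s_1+s_2+s_3-4s_1s_2s_3,\qquad g(s)=1+\tau D(s_1,s_2,s_3)D(s_4,s_5,s_6).$$
Since $|D|\le5$, we have $g\in[1/2,3/2]$.

**Lemma 2.** *The functions $(1+\tau x_1x_2)B$ and $gB$ are probability laws, and their marginals on any three core spins agree.*

Thus an observer of at most three core spins cannot tell the edge $\{x_1,x_2\}$ from the tilt $g$. The tilt is not a pairwise interaction. However, it is even in $s$, so
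$$\ln g(s)=\text{const}+\sum_Ag_As^A,\qquad|g_A|\le1,$$
where $A$ ranges over the 31 nonempty even subsets of $[6]$. It remains to apply each factor $e^{g_As^A}$ through pairwise interactions without being detected.

### 3.2 Applying the Tilt in Secret

Fix $\delta\in(0,1]$. For small $p$, set
$$r=\lceil8/\delta\rceil,\quad T=2r,\quad\varepsilon=p^{2-\delta/2},\quad L=2\lceil\varepsilon^{-r}\rceil,\quad K=10r\ln(1/p).$$

A *cell* with sign $\sigma\in\{\pm1\}$ is the Ising model on four spins given by
$$\nu_\sigma(u,a,b,v)\propto\Big(1+\frac{ua}2\Big)(1+t_\sigma ab)\Big(1+\frac{bv}2\Big)\Big(1-\frac{uv}8\Big),\qquad t_\sigma=\frac{4+32\sigma\varepsilon}{8+\sigma\varepsilon}.$$
Summing out $a,b$ leaves a multiple of $(1+t_\sigma uv/4)(1-uv/8)$. Hence
$$\mathbb E_{\nu_\sigma}[uv]=\sigma\varepsilon,\qquad\mathrm{KL}(\nu_\sigma\|\nu_{-\sigma})\le C\varepsilon^2.\tag{1}$$
The sign affects only the edge $\{a,b\}$, which has $t_\sigma=1/2+O(\varepsilon)$.

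A *gate* has inputs $i_1,i_2,i_3$, an output $o$ and a helper spin $w$. It contributes the pairwise factor
$$\exp\big(-K(i_1+i_2+i_3-o-2w)^2\big).$$
This factor equals one when $o=i_1i_2i_3$ and $w$ is the majority of the inputs. Otherwise it is at most $e^{-4K}$.

**Definition 3.** *For $e\in\{0,1\}$ and signs $\sigma=(\sigma_{A,j,l})$, the Ising model $Q_{e,\sigma}$ is the product of the following factors.*

1. *The core has weight $(1+e\tau x_1x_2)B(x,s)$.*
2. *Each $A$ has its own chain of layers $X^0,\dots,X^L\in\{\pm1\}^T$. The entries of $X^0$ are existing spins: the $s_i$ with $i\in A$, followed by $T-|A|$ repetitions of $s_1$. For $j\in[L]$ there is a mask spin $R^j_{cc'}$ for every ordered pair of distinct columns $c,c'\in[T]$. For each $c$, a series of $T-1$ gates computes*
$$X^j_c=X^{j-1}_c\prod_{c'\ne c}R^j_{cc'}R^j_{c'c}.\tag{2}$$
3. *For every $A$, $j\in[L]$ and $l\in[r]$, a cell with sign $\sigma_{A,j,l}$ is placed on $u=X^j_{2l-1}$, $v=X^j_{2l}$ and two new spins $a,b$.*

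When all gates are correct, the spins of every layer in chain $A$ have product $s^A$. We will see that layer $j$ tilts the core by $1+\varepsilon^rs^A\prod_l\sigma_{A,j,l}$. Accordingly, fix numbers $\pi^e_{A,j}\in\{\pm1\}$ with
$$\sum_j\pi^1_{A,j}=0,\qquad\Big|\operatorname{artanh}(\varepsilon^r)\sum_j\pi^0_{A,j}-g_A\Big|\le2\operatorname{artanh}(\varepsilon^r).\tag{3}$$
This is possible because $L$ is even and $L\varepsilon^r\ge2$. The prior $\Pi_e$ draws the signs of different layers independently, each uniformly subject to $\prod_l\sigma_{A,j,l}=\pi^e_{A,j}$.

**Proposition 1.** *Draw $\sigma\sim\Pi_e$ once, then draw $m\le p^{-4+\delta}$ samples from $Q_{e,\sigma}$ and erase them at level $p'=p\ln^7(1/p)$. As $p\to0$, the total variation distance between the laws of the data for $e=0$ and $e=1$ tends to zero.*

We sketch why the exponent doubles. Up to logarithms, a cell is visible with probability $p^2$, since two spins must be revealed. An observer can try to read $s^A$ by seeing all $r$ cells of a layer in one sample. The expected number of such events is about $m(p^2/\varepsilon)^r$.

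Alternatively, the observer can combine samples to estimate the products of the signs. The information available this way is about $L(mp^2\varepsilon^2)^r\approx(mp^2\varepsilon)^r$. Taking $\varepsilon$ slightly above $p^2$ and $r$ large defeats both strategies until $m$ is nearly $p^{-4}$.

### 3.3 Reducing the Degree and the Couplings

The model $Q_{e,\sigma}$ has couplings of order $\ln(1/p)$, and its degree depends on $r$. The next lemma removes both defects.

**Lemma 3.** *There is an absolute constant $\beta\ge1$ with the following property. Let $Q$ be an Ising model on $N$ spins with degree at most $\Delta$ and couplings of magnitude at most $K$, where $K$ is sufficiently large. Suppose some spins are marked as retained, and that:*

- *each retained spin has degree at most four;*
- *couplings between retained spins are zero or lie in $[1/50,1]$;*
- *every edge from a retained spin to an unretained spin has $\tanh J=1/2$.*

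*Then, with $\Lambda=C_\Delta K^6$, there is an Ising model $P$ on at most $N\Lambda$ spins, with degree at most four and nonzero couplings of magnitude in $[1/50,\beta]$. There is also a random map $\Phi$, independent of $y\sim Q$, such that*
$$\Phi(y)_w=\xi_wy_{f(w)},\qquad\xi_w\in\{\pm1\},\qquad\max_v|f^{-1}(v)|\le\Lambda,$$
$$\mathrm{TV}\big(P,\operatorname{law}\Phi(y)\big)\le C_\Delta Ne^{-K}.$$
*The retained spins and the couplings between them appear unchanged in $P$. Neither the rest of $P$ nor the law of $\Phi$ depends on those couplings.*

The form of $\Phi$ is essential for the exponent. Each spin of $P$ reveals at most one spin of $Q$, so the transformation multiplies the observation probability by at most $\Lambda$.

## 4 THEORETICAL GUARANTEES

Our main result applies to every estimator, whatever its running time. In particular, no ambiguity set or radius lets a distributionally robust method avoid it.

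**Theorem 1.** *There is an absolute constant $\lambda_0$ such that the following holds for all $k\ge2$, $d\ge4$, $\lambda\ge\lambda_0$, $0<\eta\le1/50$ and $\delta\in(0,1]$. For sufficiently small $\rho$ and $p$, depending on $k$ and $\delta$,*
$$m_{\rm ind}>\rho^{-8+\delta}\quad\text{if }n\ge\rho^{-100/\delta},\qquad m_{\rm era}>p^{-4+\delta}\quad\text{if }n\ge p^{-18/\delta}.$$

For the upper bound, we split a candidate neighborhood into two halves and place one half on each side of a moment identity.

**Theorem 2.** *Fix $k,d,\lambda,\eta$ and let $q=\lceil d/2\rceil+2$. Then*
$$m_{\rm ind}\le C\rho^{-2q}\ln n,\qquad m_{\rm era}\le Cp^{-q}\ln n,\qquad m_{\rm Hub}\le C\rho^{-2}\ln n.$$
*These bounds are attained by an estimator that runs in time $O(mn^q+n^{d+2})$.*

The hard instances are high-dimensional and have finely varying weights. Both features are necessary.

**Theorem 3.** *Fix $k,d,\lambda,\eta$. Then $m_{\rm ind}\le Cn\rho^{-4}\ln n$. If the class is restricted so that all entries of the weight matrices and of the centered fields lie in a known fixed finite set $\mathcal A$, then $m_{\rm ind}\le C_{\mathcal A}\rho^{-4}\ln n$.*

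The estimator in Theorem 3 is not claimed to be efficient. A single unknown edge gives the remaining lower bounds.

**Proposition 2.** *For $k,d,\lambda,\eta$ as in Theorem 1 and $n\ge5$, we have $m_{\rm ind}\ge\frac13\rho^{-4}\ln n$ and $m_{\rm Hub}\ge\frac13\rho^{-2}\ln n$.*

Combining these statements determines the exponents at degree four.

**Corollary 1.** *Fix $d=4$ and $k,\lambda,\eta$ as in Theorem 1, and let $\rho\to0$.*

| Contamination | Dimension | Sample complexity |
|---|---|---|
| Uniform Huber | any $n\ge5$ | $\Theta(\rho^{-2}\ln n)$ |
| Independent failures | fixed $n\ge5$ | $\Theta(\rho^{-4})$ |
| Independent failures | $\ln n/\ln(1/\rho)\to\infty$ and $\ln n=\rho^{-o(1)}$ | $\rho^{-8+o(1)}$ |

## 5 DISCUSSION AND CONCLUSION

We determined the high-noise exponents of the two contamination models of Li et al. (2022) on degree-four networks. Their experiments use at most twelve nodes and weights $\pm\theta$, and Theorem 3 shows that exponent four suffices for such models. The additional cost in Theorem 1 appears only in high dimension with finely varying weights.

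The result has limits. It is asymptotic in $\rho$, we have not optimized $\lambda_0$ or the required dimension, and the hard graphs are not grids. The lower bound $\rho^{-8+\delta}$ carries no factor $\ln n$, so we do not determine the joint dependence when $n$ is exponential in $1/\rho$. For $d>4$, we show only that the high-dimensional exponent lies between $8$ and $2\lceil d/2\rceil+4$. Whether eight suffices for every fixed degree remains open.

# Supplementary Material

## A TECHNICAL PROOFS IN SECTIONS 2 AND 3

**Proof of Lemma 1.** The hypothesis gives $\rho\le1/2$. Let $F$ be the failure channel on one entry. Every output has probability at least $1/(2k)$. For laws $\mu,\mu'$ on $[k]$, Pinsker's inequality therefore gives
$$\mathrm{KL}(\mu F\|\mu'F)\le\chi^2(\mu F\|\mu'F)\le2k\rho^2\|\mu-\mu'\|_2^2\le k\rho^2\|\mu-\mu'\|_1^2\le p\,\mathrm{KL}(\mu\|\mu').$$
Now replace failure channels by erasure channels one entry at a time. Let $X$ be the current entry, $Y$ its failure output and $V$ all other outputs. Applying the display conditionally on $V$ gives
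$$I(H;V,Y)\le I(H;V)+p\,I(H;X\mid V).$$
The right side is the mutual information after the replacement. ∎

**Proof of Lemma 2.** Write $D_1,D_2$ for the two factors $D$ in $g$. It suffices to show that
$$\mathbb E_B[(D_1D_2-x_1x_2)\psi]=0$$
for every monomial $\psi$ of degree at most three. The case $\psi=1$ gives the normalization.

Under $B$, the sides $(x_1,s_1,s_2,s_3)$ and $(x_2,s_4,s_5,s_6)$ are independent, and each is invariant under flipping all its spins. Both terms therefore vanish unless $\psi$ has odd degree on each side. In that case it has degree one on each side. Finally,
$$\mathbb E_B[D_1\mid x_1,s_1]=s_1+x_1-4s_1(x_1/2)^2=x_1.$$
By symmetry, $D_i$ and $x_i$ have the same correlation with every single spin on side $i$. ∎

**Proof of Proposition 1.** The model has $N=O(\varepsilon^{-r})=O(p^{-2r+4})$ spins.

*Step 1: all gates are correct with high probability.* An error pattern records, for each gate, whether its output and its helper differ from the values prescribed by its inputs. There are three erroneous possibilities per gate. The pattern, the core, the masks and the spins $a,b$ together determine the configuration.

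The map from the masks $R^j$ to the vector $(\prod_{c'\ne c}R^j_{cc'}R^j_{c'c})_{c\in[T]}$ is a group homomorphism onto the vectors with product one. Fix the error pattern and $s$, and draw the masks uniformly. Then the layers of each chain are independent, and each is uniform among vectors with a prescribed product $\pm s^A$.

By (1), summing the cell weights of a layer gives a constant multiple of $1\pm\varepsilon^r$. There are $31L$ layers and $L\varepsilon^r\le4$. Hence, before the gate factors are included, the total weights of any two patterns differ by at most a constant factor. The probability of any error is thus at most
$$C\big((1+3e^{-4K})^{N}-1\big)\le CNe^{-4K}=o(1/m).$$
We may therefore replace $Q_{e,\sigma}$ by its law conditioned on no error.

*Step 2: the error-free law.* The same summation shows that the core has law proportional to
$$(1+e\tau x_1x_2)B(x,s)\prod_{A,j}(1+\varepsilon^r\pi^e_{A,j}s^A).$$
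By (3), this is $(1+\tau x_1x_2)B$ when $e=1$, and it is within $C\varepsilon^r$ of $gB$ in total variation when $e=0$.

Given the core, the layers together with their cells are independent. The cells of layer $(A,j)$ have law
$$\bigotimes_{l=1}^r\nu_{\sigma_{A,j,l}}\quad\text{conditioned on}\quad\prod_lu_lv_l=s^A.\tag{4}$$
Given the core and all cells, the mask arrays are independent, each uniform among the solutions of (2).

*Step 3: what an erased sample reveals.* Within a chain, say that $(j,c)$ *owns* $X^j_c$, the masks $R^j_{cc'}$ for $c'\ne c$, and the internal gate spins of the corresponding equation (2). All of these are functions of the variables in that equation.

A revealed spin owned by $(j,c)$ *requests* $X^{j-1}_c$ and $X^j_c$. A revealed core spin, or a revealed spin $a$ or $b$, requests itself. We claim that the revealed values can be simulated from the requested ones without knowing $e$ or $\sigma$.

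Fix $j$, and let $S$ be the set of columns that own a revealed spin. If $S=[T]$, both adjacent layers are requested and the claim is immediate. Otherwise, take any assignment of the masks with an index in $S$ that satisfies the equations in $S$. The remaining equations prescribe a vector on $[T]\setminus S$. This vector has product one because the two layers have equal products. By the homomorphism property, the number of completions is positive and independent of the assignment and of the layers. Thus the masks with an index in $S$ are uniform subject only to the equations in $S$, which proves the claim.

Each revealed spin requests at most one core spin and at most one spin from any given cell. Only $C$ spins can make a request to the core or to a given cell. Hence four or more core spins are requested with probability at most $Cp'^4$.

Call a cell *open* in a sample if at least two revealed spins make requests to it. This has probability at most $\omega=Cp'^2$, where we take $C\ge1$. The cells of one layer receive requests from disjoint sets of spins, so they open independently.

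Flipping all four spins of any one cell preserves the joint law of the core and cells. A spin requested from a cell that is not open is therefore a fresh uniform bit. It suffices to compare the following reduced data for the $m$ samples: the erasure pattern, the requested core spins and the contents of the open cells.

*Step 4: decoupling the cells from the core.* Fix the signs, the pattern and the core of one sample. Suppose a layer has open cells $O\subseteq[r]$. By (1) and (4), their density relative to $\bigotimes_{l\in O}\nu_{\sigma_l}$ is
$$\frac{1+s^A\prod_{l\in O}u_lv_l\prod_{l\notin O}\sigma_l\varepsilon}{1+s^A\varepsilon^r\prod_l\sigma_l}.$$
This differs from one by at most $4\varepsilon^{r-|O|}$. The relative entropy is therefore at most $16\varepsilon^{2(r-|O|)}$, and its average over the pattern is at most $16(\omega+\varepsilon^2)^r$.

Replace all open cells by independent draws from their laws $\nu_\sigma$, independent of the core. By the chain rule and $\varepsilon^2\le\omega$, the relative entropy cost is at most
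$$CmL(2\omega)^r\le Cm(\omega/\varepsilon)^r\le p^{-4+\delta+r\delta/2}\ln^C(1/p)=o(1).$$
We may also replace the core laws by the exact laws of Lemma 2, at total variation cost $Cm\varepsilon^r=o(1)$.

*Step 5: forgetting the products of the signs.* Fix the pattern and one layer. Suppose cell $l$ is open in $N_l$ samples, so that we see $N_l$ independent draws from $\nu_{\sigma_l}$.

As a reference law, let the $r$ signs be independent and uniform. Let $b_l$ be the posterior mean of $\sigma_l$ under this law. Pinsker's inequality and (1) give
$$\mathbb Eb_l^2\le2I(\sigma_l;\text{the }N_l\text{ draws})\le CN_l\varepsilon^2.$$
Conditioning the signs to have product $\pi$ multiplies the likelihood by $1+\pi\prod_lb_l$. The $\chi^2$-divergence from the reference law is consequently $\prod_l\mathbb Eb_l^2$.

The counts $N_l$ are independent and have means at most $m\omega$. Averaging over the pattern and summing over layers, the relative entropy cost of making all signs independent and uniform is at most
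$$CL(Cm\omega\varepsilon^2)^r\le C(m\omega\varepsilon)^r\le p^{r\delta/2}\ln^C(1/p)=o(1).$$

*Step 6: the core.* The cells now have the same law for both values of $e$. By Lemma 2, the requested core spins also have the same law unless some sample requests at least four of them. This has probability at most $Cmp'^4=o(1)$. Pinsker's inequality and the triangle inequality complete the proof. ∎

The proof of Lemma 3 uses the following gadget, which we call a *hub*.

**Lemma 4.** *There are absolute constants $\beta\ge1$ and $\mu\in[3/4,1)$ such that, for every sufficiently large integer $K$, there is a graph with $O(K^6)$ vertices, maximum degree four and $K$ terminals of degree two, with the following property. Under the Ising model with all couplings $\beta$, the terminals satisfy*
$$\mathbb P(u)=(1\pm e^{-K})\cdot\frac12\sum_{\phi=\pm1}\prod_{i=1}^K\frac{1+\mu\phi u_i}2\qquad\text{for every }u\in\{\pm1\}^K.$$

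**Proof.** We use three standard facts about the Ising model on $\mathbb Z^2$ with coupling $\beta'>0$.

1. The infinite-volume plus state $\langle\cdot\rangle^+$ satisfies the FKG inequality. By Griffiths' inequalities, $\langle z^S\rangle^+$ is at least the moment in any finite volume with free boundary, and at most the moment in any finite volume with plus boundary (Friedli and Velenik, 2017, Chapter 3).
2. The magnetization $\mu_0=\langle z_0\rangle^+$ tends to one as $\beta'\to\infty$. For large $\beta'$, covariances in the plus state satisfy $0\le\operatorname{Cov}(z_i,z_j)\le Ce^{-c|i-j|}$ (ibid., Section 5.7.4).
3. With free boundary, all edges in a given set $F$ have disagreeing endpoints with probability at most $(1-\tanh\beta')^{|F|}$. Indeed, such edges are closed in the Edwards–Sokal coupling, and each edge is open with conditional probability at least $\tanh\beta'$ given the others (Grimmett, 2006, Sections 1.4 and 3.1).

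Take the box of radius $4K^3$ and subdivide every edge. Choose as terminals $K$ midpoints at mutual distance at least $K^2$ inside the box of radius $2K^3$.

Summing out the midpoints gives the lattice model with $\tanh\beta'=\tanh^2\beta$. Given the lattice spins, the midpoints are independent, and the one between $i$ and $j$ has mean $\tanh(2\beta)(z_i+z_j)/2$. Choose $\beta$ so large that fact 2 applies, $3(1-\tanh\beta')\le1/2$, and $\mu=\mu_0\tanh(2\beta)\ge3/4$.

A moment of $h$ terminals is $\tanh^h(2\beta)$ times an average of lattice moments $\langle z^S\rangle$. Here $S$ contains one endpoint for each of the $h$ terminals. Odd moments vanish, so assume that $h$ is even.

By planar duality, either a circuit of agreeing edges surrounds the inner box, or a dual path of length at least $K^2$ crosses only disagreeing edges. By fact 3, the latter has probability at most $CK^62^{-K^2}$. Given the outermost such circuit and the spins on and outside it, the interior has a constant boundary condition. Since $h$ is even, the sign of that condition is irrelevant. Fact 1 gives
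$$\langle z^S\rangle^+-CK^62^{-K^2}\le\langle z^S\rangle\le\langle z^S\rangle^+.$$

The functions $\sum_{j\in S'}z_j\pm z^{S'}$ are increasing. Thus FKG gives $|\operatorname{Cov}(z_i,z^{S'})|\le\sum_{j\in S'}\operatorname{Cov}(z_i,z_j)$ in the plus state. Removing one spin at a time and using fact 2 yields
$$|\langle z^S\rangle^+-\mu_0^h|\le CK^2e^{-cK^2}.$$

Every terminal moment is therefore within $e^{-cK^2}$ of the corresponding moment of the claimed mixture. By Fourier inversion, the same holds for every point probability. The mixture gives each point probability at least $((1-\mu)/2)^K$, so the relative error is at most $e^{-K}$ for large $K$. ∎

**Proof of Lemma 3.** *Construction.* For each unretained spin $v$, create a central hub $H_v$ and one leaf hub $H_{v,\epsilon}$ for each incident edge $\epsilon$. Each hub comes from Lemma 4 and has $\lceil C_\Delta K\rceil$ terminals. We connect hubs by edges called *links*, using each terminal at most once.

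If two terminals are independent with means $\mu\phi$ and $\mu\phi'$, then averaging a link of coupling $J$ gives a factor proportional to $1+\mu^2\phi\phi'\tanh J$. As $J$ ranges over $[1/2,1]$, the effective coupling $\operatorname{artanh}(\mu^2\tanh J)$ fills an interval of positive length $\ell$. With $M$ positive and $M$ negative links, we can thus realize any effective coupling in $[-M\ell,M\ell]$.

Join $H_v$ to each of its leaves with effective coupling $2K$. If $\epsilon=\{v,v'\}$ has two unretained endpoints, join its two leaves with the effective coupling that $\epsilon$ has in $Q$. If $v'$ is retained, join it to $H_{v,\epsilon}$ by one link with $\tanh J=1/(2\mu)$. Keep all edges between retained spins. This defines $P$, which has the stated size, degree and couplings.

*Approximation.* Replace the terminal law of each hub by the mixture in Lemma 4, keeping the conditional law of its other spins given the terminals. This changes each hub weight by a factor $1\pm e^{-K}$, and hence changes $P$ by at most $C_\Delta Ne^{-K}$ in total variation.

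Each hub now has a latent phase $\phi$. The phases and retained spins form an Ising model with the effective couplings above. Fix the central phases and retained spins, and consider the leaves of one edge. Assignments in which a leaf disagrees with its center have total weight at most $3e^{-4K+2K}$ times the weight of the agreeing assignment. At a further cost $C_\Delta Ne^{-2K}$, we may therefore assume that all leaves agree with their centers. The central phases and retained spins then form a sample $y\sim Q$.

*The map $\Phi$.* Given $y$, the endpoints of different links are independent, as are the unlinked terminals. The remaining spins of a hub depend only on its terminals. All these conditional laws commute with a global flip.

First generate $H_v$ and the opposite endpoints of its links. Their law depends only on $y_v$, so we can draw them for $y_v=1$ and multiply by $y_v$.

Next consider the remaining spins in the leaves of $\epsilon=\{v,v'\}$. Given the randomness already used, their law depends only on $(y_v,y_{v'})$. Draw one version for $(1,1)$ and one for $(1,-1)$, and define the other two versions by a global flip. Each resulting spin is an odd function from $\{\pm1\}^2$ to $\{\pm1\}$. It is therefore one of $\pm y_v$ and $\pm y_{v'}$.

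Map each retained spin to itself. All the randomness used is independent of $y$ and of the couplings between retained spins. Each $y_v$ is used by at most $2\Delta+1$ hubs and, if retained, by itself. This gives the bound $\Lambda$. ∎

## B TECHNICAL PROOFS IN SECTION 4

**Proof of Theorem 1.** *Binary erasures.* Apply Lemma 3 to $Q_{e,\sigma}$, retaining $x_1,x_2$ and all cell spins $a,b$. The degree of $Q_{e,\sigma}$ is bounded in terms of $r$, and its couplings are at most $CK$. We use this bound as the parameter $K$ of the lemma, with $C\ge1$.

Only couplings between retained spins depend on $(e,\sigma)$, so the same random map $\Phi$ serves for all models. For small $p$ we have $\Lambda\le\ln^7(1/p)$. The resulting models $P_{e,\sigma}$ have at most $p^{-2r}\le p^{-18/\delta}$ spins, and we pad them to $n$ with isolated spins. The approximation error for $m\le p^{-4+\delta}$ samples is $O(mNe^{-K})=o(1)$.

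Given $\Phi$, erasures at level $p$ reveal a copy of each $y_v$ independently, with probability at most $\Lambda p\le p'$. An erased sample of $\Phi(y)$ can therefore be simulated by thinning a sample of $y$ erased at level $p'$. By Proposition 1, the two mixtures of erased samples from $P_{e,\sigma}$ have total variation distance $o(1)$. Their graphs differ in the edge $\{x_1,x_2\}$, so every estimator has average error at least $1/2-o(1)$.

*General alphabets.* Let $\kappa:[k]\to\{\pm1\}$ take the value $1$ on exactly $\lceil k/2\rceil$ symbols, and let $\bar\kappa\in[0,1/3]$ be its mean. Replace each spin by an independent uniform symbol from its preimage. The result is a pairwise network with the same graph and centered matrices
$$W^{(ij)}_{ab}=J_{ij}(\kappa(a)-\bar\kappa)(\kappa(b)-\bar\kappa).$$
The largest entry has magnitude between $|J_{ij}|$ and $2|J_{ij}|$. The fields arise from centering and from the preimage sizes, and can be taken at most $2\beta+1$ in magnitude. Thus the model belongs to the class with $\lambda_0=11\beta$. Its erased samples can be simulated from erased binary samples, which proves the bound on $m_{\rm era}$.

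*Independent failures.* Use the construction with $p=2k\rho^2$ and with $\delta/3$ in place of $\delta$. Then $r\le25/\delta$, so $n\ge\rho^{-100/\delta}$ suffices. Also, $\rho^{-8+\delta}\le p^{-4+\delta/3}$ for small $\rho$.

For a uniform bit $e$, the mutual information with the data tends to zero if and only if the total variation distance between the two data laws does. Lemma 1 therefore transfers the conclusion from erasures to independent failures. ∎

**Proof of Theorem 2.** *Estimating marginals.* Under independent failures, if $Y$ is the corrupted version of $Z$, then
$$\prod_{i\in S}\frac{\mathbf 1\{Y_i=z_i\}-(1-\rho)/k}{\rho}$$
is an unbiased estimate of $\mathbb P[Z_S=z_S]$ and is bounded by $\rho^{-|S|}$. Hoeffding's inequality and a union bound show that
$$m=C\gamma^{-2}\rho^{-2q}\ln n\tag{5}$$
samples estimate all marginal probabilities of order at most $q$ within $\gamma$, with probability at least $2/3$.

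Under Huber contamination, use $(\mathbf 1\{Y_S=z_S\}-(1-\rho)k^{-|S|})/\rho$, which replaces $\rho^{-2q}$ by $\rho^{-2}$. Under erasures, use $p^{-|S|}\mathbf 1\{Y_S=z_S\}$. Its variance and range are at most $p^{-q}$, so Bernstein's inequality replaces $\rho^{-2q}$ by $p^{-q}$. It remains to recover the graph for a sufficiently small constant $\gamma$.

*A moment identity of order $q$.* Fix a node $i$ and symbols $a\ne a'$. The conditional log-odds of $a$ against $a'$ are
$$h^*(z)=h^*_0+\sum_{j\ne i}h^*_j(z_j),\qquad h^*_j(b)=W^{(ij)}_{ab}-W^{(ij)}_{a'b}.$$
Consider candidates $h$ of the same form, with at most $d$ nonzero centered functions $h_j$ and all coefficients bounded by $3\lambda$. Split $h=h'+h''$ so that each part involves at most $\lceil d/2\rceil$ variables, and define
$$\psi_h(Z)=\mathbf 1\{Z_i=a\}e^{-h'(Z)}-\mathbf 1\{Z_i=a'\}e^{h''(Z)}.$$
Then
$$\mathbb E[\psi_h\mid Z_{-i}]=\mathbb P[Z_i=a'\mid Z_{-i}]\,e^{h''}\big(e^{h^*-h}-1\big).\tag{6}$$
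Let
$$E(h)=\max_{j\ne i,\ b\in[k]}\big|\mathbb E[\psi_h\mathbf 1\{Z_j=b\}]\big|.$$
Each of the two terms in this expectation involves at most $q$ variables. We can therefore estimate $E(h)$ within $C\gamma$, uniformly over $h$.

*Recovery.* Minimize the estimate over all supports of size at most $d$ and a net of coefficients with mesh $\gamma$. By (6), a candidate near $h^*$ has $E(h)\le C\gamma$. The minimizer thus also has $E(h)\le C\gamma$.

The function $h^*-h$ is a linear combination of the indicators $\mathbf 1\{Z_j=b\}$ with coefficients of bounded total magnitude. Using (6), and $y(e^y-1)\ge cy^2$ on bounded intervals, we obtain for every $j\ne i$
$$C\gamma\ge\mathbb E[\psi_h(h^*-h)]\ge c\,\mathbb E(h^*-h)^2\ge c\,\|h^*_j-h_j\|_2^2.$$
The last step conditions on $Z_{-j}$. It uses the lower bound on conditional probabilities and the centering of $h_j^*-h_j$.

Averaging $h^*_j(b)$ over $a'\in[k]$, with value zero for $a'=a$, gives $W^{(ij)}_{ab}$. We have therefore estimated every weight within $C\sqrt\gamma$. For small constant $\gamma$, thresholding at $\eta/2$ recovers the graph. Computing the marginals takes $O(mn^q)$ time. Each node has $O(n^d)$ candidates with $O(n)$ tests each, which gives the stated running time. ∎

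**Proof of Theorem 3.** Estimate the marginals of order at most two within $\gamma$, using (5) with $q=2$. Output the graph of any model in the class that fits these estimates within $\gamma$.

Center the fields, and let $\Delta$ be the difference between the parameter vectors of the true and fitted models. Let $f$ be the corresponding difference of log-weights. Differentiating along the line segment between the two parameter vectors gives
$$\int_0^1\operatorname{Var}_t(f)\,dt=\mathbb E_{\rm true}f-\mathbb E_{\rm fit}f\le2\gamma\|\Delta\|_1.\tag{7}$$

We claim that $\operatorname{Var}_t(f)\ge c\|\Delta\|_2^2$. The union of the two graphs has degree at most $2d$. Color its nodes with at most $(2d+1)^3$ colors so that nodes of one color are at distance at least four. For one color, condition on all variables outside the closed neighborhoods of its nodes. These neighborhoods become independent, and $f$ splits into a sum over them.

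Within each neighborhood, every configuration has conditional probability at least $(e^{-2\lambda}/k)^{2d+1}$. The conditional variance is therefore at least a constant times the variance under the uniform law. Under that law, the terms of $f$ involving the central node are orthogonal to each other and to the remaining terms, by centering. Hence $\operatorname{Var}_t(f)$ is at least a constant times the sum of squares of the entries of $\Delta$ incident to nodes of that color. Averaging over colors proves the claim.

By (7), $\|\Delta\|_2^2\le C\gamma\|\Delta\|_1$. The vector $\Delta$ has $O(n)$ nonzero entries, so $\|\Delta\|_2\le C\gamma\sqrt n$. Taking $\gamma=c/\sqrt n$ makes this less than $\eta$, and the two graphs coincide.

In the restricted class, every nonzero entry of $\Delta$ has magnitude at least a constant depending on $\mathcal A$. Thus $\|\Delta\|_1\le C_{\mathcal A}\|\Delta\|_2^2$, and a sufficiently small constant $\gamma$ forces $\Delta=0$. ∎

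**Proof of Proposition 2.** Let $\varphi(a)=\mathbf 1\{a=1\}-\mathbf 1\{a=2\}$. For each pair $\{i,j\}$, consider the law with density $1+\frac12\varphi(z_i)\varphi(z_j)$ relative to the uniform law. Its graph has the single edge $\{i,j\}$.

After centering, the width is at most $5\le\lambda_0$. The alternating sum of the weights over rows and columns $1,2$ is $2\ln3$, and centering does not change it. Some weight therefore has magnitude at least $(\ln3)/2>\eta$, so the law belongs to the class.

Independent failures multiply the term $\frac12\varphi\varphi$ by $\rho^2$, and Huber contamination multiplies it by $\rho$. The relative entropy from the uniform law is thus at most $\rho^4$ or $\rho^2$, respectively. Under independent failures, Fano's inequality bounds the error below by
$$1-\frac{m\rho^4+\ln2}{\ln\binom n2}.$$
For $n\ge5$ and $m\le\frac13\rho^{-4}\ln n$, this exceeds $1/3$. The Huber case is identical with $\rho^2$ in place of $\rho^4$. ∎
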